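# A Short Proof of ε-Optimality for the Bayesian Inference Based Learning Automaton in Fuzzy Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

BIFLA is a learning automaton, proposed by Di, Li and Li, that uses the Kullback-Leibler divergence between Beta posteriors both to select actions and to decide when to stop. This paper gives a short proof of its ε-optimality. Elementary inequalities replace the asymptotic expansion of the divergence, and the theorem is read off from a single run that is never stopped.

The proof covers every environment with a unique optimal action, except those in which two actions always return the same nonzero feedback. Some exception is unavoidable: a counterexample shows that the unrestricted statement is false. The original argument requires pairwise distinct expected rewards, so the theorem proved here includes every case that it treats.

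**Keywords:** Learning automaton, Bayesian inference, ε-optimality

## 1. Introduction

A learning automaton (LA) searches for the action with the highest expected reward by interacting with a random environment. The feedback is binary in a P-model environment, and may also take intermediate values in a fuzzy environment. A scheme is ε-optimal if its parameter can be chosen so that it converges to the optimal action with probability arbitrarily close to one. Proofs of this property are delicate. Martin and Tilak [3], for instance, found and filled a gap in the standard proofs for pursuit schemes.

Di, Li and Li [1] proposed BIFLA for fuzzy environments and stated its ε-optimality as their Theorem 2. Theirs is the only proof known to us. (We could not consult the related journal article [2].) It expands the divergence by Stirling and digamma approximations and carries several error terms through two lemmas. Its growth estimate is applied to every pair of actions, which requires all expected rewards to differ. It also needs every action to be selected sufficiently often, for which it observes only that the selection probabilities are positive. Positive probabilities can be summable, and in BIFLA this can actually happen.

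The closest methods come from the bandit literature. May et al. [4] used the conditional Borel-Cantelli lemma to prove infinite exploration for Bayesian sampling rules. Treating exploration separately from stopping is standard for top-two algorithms, as in Jourdan et al. [5] and Nguyen and Dam [6], where tied suboptimal actions are a known difficulty. We borrow both ideas. Our lower bounds on the divergence rest on an inequality of Nishiyama [7]. We reprove it in a few lines by a Cauchy-Schwarz argument of the kind used in [8].

This paper makes three contributions.

1. It proves the ε-optimality of BIFLA without any expansion of the divergence. The only limit theorems needed are the strong law of large numbers and the conditional Borel-Cantelli lemma.
2. It supplies the missing exploration step and allows tied suboptimal actions. Every P-model environment with a unique optimal action is covered, as is every environment simulated in [1].
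3. It shows that the theorem fails if the environment is left unrestricted.

Section 2 describes the problem and the scheme. Section 3 contains the whole proof. Section 4 discusses its scope and states the counterexample, which is verified in Appendix A. Section 5 concludes.

## 2. Preliminaries

### 2.1. Formulation of the Problem

There are $R\ge2$ actions, labelled $1,\dots,R$. Each selection of action $r$ returns independent feedback from a fixed distribution on $\{0,1/Q,\dots,1\}$ with mean $\xi_r$. As in [1], the optimal action $m$ is unique: $\xi_m>\xi_r$ for all $r\ne m$.

An action is *constant* if its feedback takes only one value, and *noisy* otherwise. We use the following condition.

**(A)** No two constant actions return the same nonzero value.

It holds in particular when the expected rewards are pairwise distinct.

### 2.2. The BIFLA Scheme

The scheme of [1] starts each feedback count at 2 and then transforms the counts into the two parameters of a Beta distribution. We describe it directly in terms of those parameters.

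*1) Initialization and state update.* Each action starts with $a_r=b_r=Q+1\ge2$. Feedback $\beta$ for action $r$ adds $\beta$ to $a_r$ and $1-\beta$ to $b_r$. Write
$$n_r=a_r+b_r,\qquad \mu_r=a_r/n_r,$$
and let $f_r$ be the $\mathrm{Beta}(a_r,b_r)$ density. The update changes the estimate $\mu_r$ by $(\beta-\mu_r)/(n_r+1)$.

*2) Difference computation.* The divergence factor is
$$K(f,g)=\min\{D_{KL}(f\|g),\,D_{KL}(g\|f)\}.$$
The *leader* $\ell$ is an action with the largest estimate. Ties may be broken by a fixed order or uniformly at random. The other actions are *rivals*. Let $k$ denote a rival minimizing $K(f_\ell,f_k)$, and let $M$ be this minimum.

*3) Action selection.* If $R=2$, an action with the smaller $n_r$ is selected. If $R\ge3$ and $M>0$, the selection probabilities are
$$p_\ell=\frac12,\qquad p_j=\frac12\cdot\frac{1/K(f_\ell,f_j)}{\sum_{i\ne\ell}1/K(f_\ell,f_i)}\quad(j\ne\ell).\tag{1}$$
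If $M=0$, the selection is uniform over all actions $r$ with $f_r=f_\ell$, the leader included.

*4) Convergence judgment.* Given a threshold $\mathcal T>0$, BIFLA stops as soon as $M\ge\mathcal T$ and outputs $\ell$.

### 2.3. The Unstopped Run

The threshold plays no part in action selection. We therefore let the scheme run forever, so that one run serves all thresholds. Let $\mathcal H_t$ be its history after $t$ iterations, including the choice of leader.

Read the feedback of each action from its own i.i.d. sequence. The strong law of large numbers gives, almost surely,
$$\mu_r\to\xi_r\quad\text{for every action } r \text{ selected infinitely often.}\tag{2}$$

We also use Lévy's conditional Borel-Cantelli lemma [9, Section 12.15]. If $(\mathcal G_i)$ is a filtration and $E_i\in\mathcal G_{i+1}$, then infinitely many $E_i$ occur almost surely on the event $\{\sum_i\Pr(E_i\mid\mathcal G_i)=\infty\}$.

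## 3. Theoretical Analyses

### 3.1. Bounds on the Divergence Factor

Let $h(f,g)=\|\sqrt f-\sqrt g\|_2$ be the Hellinger distance, which satisfies the triangle inequality.

**Lemma 1.** *Let $f,g$ be Beta densities with parameters $(a,b),(a',b')$, all at least 2. Let $n=a+b$ and $n'=a'+b'$, let $\mu,\mu'$ be the means, and put $x=\min\{n,n'\}(\mu-\mu')^2$. Then*
$$\log(1+x)\le K(f,g)\le n'\log n,\tag{3}$$
$$\frac{x}{1+x}\le h(f,g)^2\le K(f,g).\tag{4}$$

*Proof.* Put $\rho=\int\sqrt{fg}$. Jensen's inequality, applied to each of the two divergences, gives
$$K\ge-2\log\rho\ge2(1-\rho)=h^2\ge1-\rho^2.$$
The variance of $f$ is at most $1/(4n)$, so by Cauchy-Schwarz,
$$\Big|\int(y-\mu)\sqrt{fg}\,dy\Big|=\Big|\int(y-\mu)\sqrt f\,\big(\sqrt g-\rho\sqrt f\big)\,dy\Big|\le\sqrt{\frac{1-\rho^2}{4n}}.$$
The same holds with $\mu',n'$ in place of $\mu,n$. The two integrals differ by $\rho|\mu-\mu'|$. Hence $\rho^2x\le1-\rho^2$, that is, $\rho^2\le1/(1+x)$. This proves (4) and the lower bound in (3).

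For the upper bound, fix $y\in(0,1)$. We have $f(z)\ge f(y)(z/y)^{a-1}$ for $z<y$, and $f(z)\ge f(y)\big(\frac{1-z}{1-y}\big)^{b-1}$ for $z>y$. Integrating gives $1\ge f(y)\big(\frac ya+\frac{1-y}b\big)$, so $f\le n$.

If $Y$ has density $f$, then $\mathrm E\log\frac1Y\le\log\mathrm E\frac1Y=\log\frac{n-1}{a-1}\le\log n$, and likewise for $1-Y$. Since $g(y)\ge y^{a'-1}(1-y)^{b'-1}$,
$$D_{KL}(f\|g)\le\log n+(a'-1)\log n+(b'-1)\log n\le n'\log n.\qquad\square$$

For $R\ge3$, the selection rule and (3) now give, whether or not $M=0$,
$$p_\ell,\ p_k\ge\frac1{2R},\qquad p_j\ge\frac{M}{2R\,n_j\log n_\ell}\quad(j\ne\ell).\tag{5}$$

### 3.2. Exploration and ε-Optimality

By (5), an action can be neglected only if $M$ stays very small, which requires a tie in expected rewards. The next proof shows that a few suitable feedback values pull tied actions far enough apart.

**Lemma 2.** *Under (A), the unstopped run almost surely selects every action infinitely often.*

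*Proof.* This is clear for $R=2$, so let $R\ge3$. Fix a nonempty set $F$ of actions. Consider a run satisfying (2) on which $F$ is exactly the set of actions selected finitely often. We show that, for some $c>0$ depending on the run and all large $t$,
$$\Pr\{\text{an action of }F\text{ is selected in the next }2R\text{ iterations}\mid\mathcal H_t\}\ge\frac{c}{t\log t}.\tag{6}$$
These bounds have infinite sum over the multiples $t$ of $2R$. By Lévy's lemma such runs have probability zero, which proves the claim.

Fix $j\in F$, and consider only times after its last selection. Choose $0<\eta<\mu_j$ so small that:

- unequal expected rewards differ by more than $3\eta$;
- for each noisy action $r$, the events $\beta\ge\xi_r+2\eta$ and $\beta\le\xi_r-2\eta$ both have probability at least $\eta$.

By (2), for large $t$, every state reachable in $2R$ further iterations has $|\mu_r-\xi_r|<\eta$ for all $r\notin F$, and $n_r+3\le2t$ for all $r$. Put $\delta^2=\eta^2/(16t)$.

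Call such a state *good* if $\ell\in F$, or $k\in F$, or $M\ge\delta^2$. By (5), a good state selects from $F$ with probability at least
$$\frac{\delta^2}{2R\,n_j\log 2t}.\tag{7}$$
In any other state $\xi_\ell=\xi_k$, since otherwise $|\mu_\ell-\mu_k|>\eta$ and (3) gives $M\ge\log(1+\eta^2)>\delta^2$. *If the expected rewards are distinct, every state is therefore good and (6) is proved.*

To handle ties, suppose the state is not good. Then $\xi_k=\xi_\ell>\mu_\ell-\eta\ge\mu_j-\eta>0$, so by (A) one of $k,\ell$ is noisy. Call the next iteration a *push* if $\ell$ remains the leader and:

- when $k$ is noisy, $k$ is selected and returns at most $\xi_k-2\eta$;
- when $k$ is constant, $\ell$ is selected and returns at least $\xi_\ell+2\eta$.

Either outcome leaves $\mu_\ell$ maximal. Allowing a factor $1/R$ for tie-breaking, a push has probability at least $\eta/(2R^2)$.

A push moves the selected estimate $\mu_r$ by at least $\eta/(n_r+1)$. Lemma 1 applies to the old and new densities of that action with
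$$x\ge\frac{n_r\eta^2}{(n_r+1)^2}\ge\frac{\eta^2}{n_r+3}\ge8\delta^2,$$
so by (4) they are at Hellinger distance at least $2\delta$. Before the push, $h(f_\ell,f_k)<\delta$. After it, this pair has $h>\delta$, and hence $K>\delta^2$, until one of the two is selected again.

Now consider consecutive pushes. The leader is selected at most once, because at most one constant rival has mean $\xi_\ell$ and that rival is never selected. While the leader is unchanged, each rival is selected at most once. So at most $2R-1$ pushes lead to a good state. Multiplying (7) by $(\eta/(2R^2))^{2R-1}$ gives (6). $\square$

**Theorem 1 (ε-optimality).** *Under (A), BIFLA stops almost surely for every $\mathcal T$. For every $\epsilon>0$ and all sufficiently large $\mathcal T$, it outputs the optimal action with probability at least $1-\epsilon$.*

*Proof.* By Lemma 2 and (2), almost surely $n_r\to\infty$ and $\mu_r\to\xi_r$ for every $r$. Hence $\ell=m$ at all but finitely many times, and $M\to\infty$ by (3). So every threshold is reached.

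Let $Z$ be the largest value of $M$ at the finitely many times when $\ell\ne m$, with $Z=0$ if there are none. Then $Z$ is almost surely finite and does not depend on $\mathcal T$. A wrong output requires $Z\ge\mathcal T$, and $\Pr\{Z\ge\mathcal T\}\to0$ as $\mathcal T\to\infty$. $\square$

## 4. Scope of the Theorem

### 4.1. P-model Environments

When $Q=1$, condition (A) is automatic, because two actions that always return 1 would both be optimal. Theorem 1 thus holds in every P-model environment with a unique optimal action. This includes the benchmark $E_4$ of [1], whose tied suboptimal actions are outside the reach of the original argument.

### 4.2. Fuzzy Environments

All actions in the fuzzy environments simulated in [1] are noisy, so (A) holds there too. Theorem 2 of [1] is stated without a condition such as (A). In that generality it is false.

**Proposition 1.** *Let $Q=3$ and $R=4$. Suppose that actions 1, 2 and 3 always return $1/3$, while the optimal action 4 returns 0 or 1 with equal probability. There is an $\epsilon_0>0$ such that, for every $\mathcal T$, BIFLA outputs action 4 with probability at most $1-\epsilon_0$.*

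The proof is in Appendix A and is not needed for Theorem 1. We do not claim that BIFLA fails whenever (A) does.

## 5. Conclusion

The ε-optimality of BIFLA follows from two facts: every action is selected infinitely often, and posteriors that concentrate at different points have a divergence tending to infinity. Both follow from Lemma 1. Condition (A) is used only for the first fact. Consequently, a variant that forces infinite exploration, for example by cycling through the actions at the iterations $1,4,9,\dots$, is ε-optimal without (A). For the unmodified scheme, the exact classification of the environments violating (A) is left open.

## References

[1] C. Di, F.-Q. Li, and S.-H. Li. "Bayesian inference based learning automaton scheme in fuzzy environments." Manuscript.

[2] C. Di, F. Li, S. Li, and J. Tian. "Bayesian inference based learning automaton scheme in Q-model environments." Applied Intelligence 51 (2021).

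[3] R. Martin and O. Tilak. "On ε-optimality of the pursuit learning algorithm." Journal of Applied Probability 49.3 (2012): 795-805.

[4] B. C. May, N. Korda, A. Lee, and D. S. Leslie. "Optimistic Bayesian sampling in contextual-bandit problems." Journal of Machine Learning Research 13 (2012): 2069-2106.

[5] M. Jourdan, R. Degenne, D. Baudry, R. de Heide, and E. Kaufmann. "Top two algorithms revisited." NeurIPS (2022). arXiv:2206.05979.

[6] N. Nguyen and T. Q. Dam. "Sharp non-asymptotic analysis of the penalized challenger in β-EB-TCI for Bernoulli bandits." arXiv:2610.01951 (2026).

[7] T. Nishiyama. "A tight lower bound for the Hellinger distance with given means and variances." arXiv:2010.13548 (2020).

[8] A. Derumigny and J. Schmidt-Hieber. "On lower bounds for the bias-variance trade-off." arXiv:2006.00278 (2020).

[9] D. Williams. Probability with Martingales. Cambridge University Press, 1991.

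## Appendix A. Proof of Proposition 1

It suffices to show that, with positive probability, action 4 is not the leader after any iteration of the unstopped run. This event does not depend on $\mathcal T$. Below, $C$ denotes an absolute constant that may change from line to line.

*1) An unlucky start.* For $r\le3$ we have $\mu_r=\frac13+\frac4{3n_r}$, which exceeds $1/3$ and decreases with $n_r$.

With positive probability, the first three selections are 4, 2, 3, the next seven are all 4, and action 4 returns 0 every time. It is not the leader after any of these iterations, and it ends with $n_4=16$ and $\mu_4=1/4$. Until it is selected again, the leader is a least-selected action among 1, 2, 3, and (3) gives
$$K(f_\ell,f_4)\ge\log(1+8/144).\tag{8}$$

*2) The probability of returning to action 4.* For real $s\ge8$, let $g_s$ be the $\mathrm{Beta}\big(\frac{s+4}3,\frac{2s-4}3\big)$ density, so that $f_r=g_{n_r}$ for $r\le3$. These densities form an exponential family in $s$. Its log-normalizer $\Lambda$ is convex, and
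$$\Lambda''(s)=\tfrac19\psi'\big(\tfrac{s+4}3\big)+\tfrac49\psi'\big(\tfrac{2s-4}3\big)-\psi'(s)\le C/s^2,$$
because the trigamma function satisfies $\psi'(z)=1/z+O(z^{-2})$. For $u\le v$,
$$D_{KL}(g_u\|g_v)=\int_u^v(v-s)\Lambda''(s)\,ds,\qquad D_{KL}(g_v\|g_u)=\int_u^v(s-u)\Lambda''(s)\,ds.$$
Thus $K(g_u,g_v)$ is nondecreasing in $v$ and at most $C(v-u)^2/u^2$.

Let $u\le v\le w$ be the sorted values of $n_1,n_2,n_3$ at time $t$, and put $G=w-u$. If $u=v$, then $p_4=0$. Otherwise (1) and (8) give $p_4\le CG^2/u^2$. Since $w\ge t/3$, either $u\ge t/6$ or $G\ge t/6$. As $p_4\le1$, in all cases
$$p_4\le CG^2/t^2.\tag{9}$$

*3) The three counts stay close.* Define an auxiliary process, starting at time 10, in which each draw of action 4 is recorded as a *mark* and replaced by a selection of the leader. Its probability of a mark obeys (9). We apply a standard Lyapunov drift argument to it.

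Let $r$ be the next action selected. If $u=v$, then $n_r=u$. If $u<v$, the actions with totals $v,w$ have combined probability at most $1/2$, and the first is at least as likely as the second by the monotonicity of $K$. In both cases the conditional mean of $n_r-u$ is at most $(v+w-2u)/4$.

Put $\bar n=(u+v+w)/3$ and $V=\sum_{i\le3}(n_i-\bar n)^2$, so that $G^2/2\le V\le3G^2$. Selecting $r$ changes $V$ by $2(n_r-\bar n)+2/3$. This change has absolute value at most $2G+1$, and conditional mean at most
$$\frac23-\frac{v+w-2u}6\le\frac23-\frac G6.$$
The conditional mean change of $V^2$ is therefore at most
$$4G^2-G^3/6+(2G+1)^2\le C-G^2.$$
Taking expectations and summing gives $\sum_{s=10}^t\mathrm E\,G_s^2\le Ct$. Splitting time into dyadic blocks then gives $\sum_t\mathrm E\,G_t^2/t^2<\infty$.

*4) Conclusion.* By (9), the expected number of marks is finite. Hence some finite history of the auxiliary process has positive probability and is followed, with positive probability, by no further mark.

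The same sequence of selections and leaders has positive probability under BIFLA, since BIFLA can always select the leader. From the resulting state, the two processes agree until the next mark. So with positive probability BIFLA never selects action 4 after time 10, and action 4 is never the leader. $\square$
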